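\documentclass[10pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem*{conditionS}{Condition S}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bt}{\boldsymbol{\theta}}
\newcommand{\BT}{\boldsymbol{\Theta}}
\newcommand{\BL}{\boldsymbol{\Lambda}}
\newcommand{\BY}{\mathbf{Y}}
\newcommand{\BR}{\mathbf{R}}
\newcommand{\Ek}{\mathcal{E}_\kappa}
\newcommand{\Ck}{\mathcal{C}_\kappa}
\newcommand{\Ln}{\mathcal{L}_n}
\newcommand{\Lc}{\mathcal{L}_{\mathcal{C},n}}

\title{\textbf{Consistency of maximum likelihood for Gaussian processes\\
with inequality constraints: a short proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
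When a Gaussian process is known to be bounded, monotone or convex, its covariance parameters can be estimated from the likelihood conditioned on that event. L\'opez-Lopera, Bachoc, Durrande and Roustant proved that consistency passes from the ordinary likelihood to the constrained one. We give a short, self-contained proof of their theorem. First, a one-line inequality replaces the asymptotic study of the conditional process. Second, one duality argument shows that all three constraints have positive probability. The proof uses no martingales, entropy bounds, equivalence of Gaussian measures or reproducing kernel Hilbert spaces. It also needs weaker assumptions: the observation points need not be dense, and the support of the spectral measure only has to contain a ball.
\end{abstract}

\section{Introduction}
Gaussian processes (GPs) are often used to model responses whose range or shape is known in advance. Such knowledge can be included by conditioning the process on inequality constraints \citep{DaVeiga2012,Maatouk2017,Jensen2026}. Conditioning changes the law of the observations, so the guarantees available for covariance parameter estimation have to be established again.

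This was done by \citet[Propositions 5.1 and 5.2]{LBDR}, a paper that we call LBDR.\footnote{Statements and numbering refer to the arXiv version of October 2017.} They showed that a consistent maximum likelihood (ML) estimator stays consistent given the constraint. Their main theoretical result is that, if the likelihood asymptotically separates the true parameter from the others, then so does the constrained likelihood. The constrained ML (CML) estimator is then consistent too. \citet{Bachoc2019} later proved asymptotic normality in specific models, relying on LBDR for the lower bound on the probability of the constraint.

The proof in LBDR, which is the only one we know of, rests on six lemmas. Two show that the conditional probability of the constraint tends to one, using martingale convergence and the uniform convergence of conditional means and covariances. Three show that the constraints have positive probability, using Dudley's entropy bound and a spectral criterion for the equivalence of Gaussian measures. The last makes this positivity uniform in the parameter. Here, the first two lemmas are dropped, since the conditional probability only has to stay away from zero, and on the event itself it does so automatically. The next three are replaced by one short lemma on the derivative that is being constrained. Uniformity then follows from the chain rule and a finite cover.

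The ingredients of that lemma are classical. The support of a centred Gaussian measure is known to be a linear space, and \citet{Rajput1977} obtains this from the stability of the law. Combining the Hahn--Banach theorem with the analyticity of Fourier transforms is the usual way to prove that a kernel is universal \citep{Micchelli2006}. \citet[Section 6]{Langmore2025} applies the same duality to supports of random fields, and \citet[Appendix A.2]{Ancona2021} apply analyticity to derivatives. Our spectral assumption appears in the study of nodal sets \citep[Section 5]{Sarnak2019}, where supports are described through the reproducing kernel Hilbert space \citep[Appendix A.7]{Nazarov2016}. We do not need that description, and none of these results is assumed below. Our contribution is to reduce the theorem to a small part of this material, which can be proved in a few lines.

Section~\ref{sec:model} describes the model and the constraints. Section~\ref{sec:ml} states and proves the consistency results, and Section~\ref{sec:conclusions} concludes. The spectral condition and the two supporting lemmas are in Appendix~\ref{app}.

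\section{Gaussian processes with inequality constraints}
\label{sec:model}

\subsection{Covariance model}
Fix $\kappa\in\{0,1,2\}$ and a non-empty bounded set $\X\subset\R^d$. Let $Y$ be a zero-mean stationary GP on $\R^d$ with $C^\kappa$ trajectories.\footnote{LBDR introduce $Y$ on $\X$. Stationarity and regularity beyond $\X$ are implicit there, since they take the Fourier transform of $k$, and evaluate and differentiate $Y$ at rescaled points. We use the regularity only on the set $K$ in the proof of Lemma~\ref{lem:uniform}, which is the closure of the set of these points.} By Bochner's theorem, its covariance function is
\[
k(x,x')=\int_{\R^d} e^{\mathrm{i}w^\top(x-x')}\,\mu(dw)
\]
for a finite positive measure $\mu$, the spectral measure. Let $\BT\subset(0,\infty)^{d+1}$ be a compact set containing $\Bt^\ast=(1,\dots,1)$. For $\Bt=(\sigma^2,\theta_1,\dots,\theta_d)\in\BT$, let
\[
Y_{\Bt}(x)=\sigma Y(\theta_1x_1,\dots,\theta_dx_d),
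\]
and let $k_{\Bt}$ be its covariance function. We write $P_{\Bt}$ for probabilities computed when $Y$ has covariance function $k_{\Bt}$, and $P=P_{\Bt^\ast}$.

\subsection{Inequality constraints}
With the usual multi-index notation, let $D^\kappa f=(\partial^\alpha f)_{|\alpha|=\kappa}$, a function with values in some $\R^m$. Thus $D^0f=f$, $D^1f$ is the gradient, and $D^2f$ lists the entries of the Hessian on and above the diagonal. Given $-\infty\le\ell<u\le\infty$, define $\Ck\subset\R^m$ by
\[
\Ck=\begin{cases}
\{z\in\R:\ \ell\le z\le u\} & \mbox{if }\kappa=0,\\
[0,\infty)^d & \mbox{if }\kappa=1,\\
\{\mbox{non-negative definite symmetric matrices}\}\subset\R^{d(d+1)/2} & \mbox{if }\kappa=2.
\end{cases}
\]
The boundedness, monotonicity and convexity constraints of LBDR are then
\[
\Ek=\{f \mbox{ of class } C^\kappa:\ D^\kappa f(x)\in\Ck\ \mbox{ for all } x\in\X\}.
\]
All we use about $\Ck$ is that it is closed, so that $\{Y\in\Ek\}$ is an event, and that it has an interior point.

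\section{Covariance parameter estimation}
\label{sec:ml}

\subsection{Unconstrained and constrained likelihoods}
Let $(x_i)_{i\ge1}$ be a sequence in $\X$, and let $\BY_n=[Y(x_1),\dots,Y(x_n)]^\top$. Let $\BR_{\Bt}=(k_{\Bt}(x_i,x_j))_{1\le i,j\le n}$, taken to be invertible so that the likelihood exists. The log likelihood is
\[
\Ln(\Bt)=-\tfrac12\log\det\BR_{\Bt}-\tfrac12\BY_n^\top\BR_{\Bt}^{-1}\BY_n-\tfrac n2\log2\pi .
\]
By Bayes' rule, the log density of $\BY_n$ given $Y\in\Ek$ is
\begin{equation}
\Lc(\Bt)=\Ln(\Bt)+\log P_{\Bt}(Y\in\Ek\mid\BY_n)-\log P_{\Bt}(Y\in\Ek).
\label{eq:cml}
\end{equation}
Let $\widehat{\Bt}_{\mathrm{MLE}}$ and $\widehat{\Bt}_{\mathrm{CMLE}}$ be any maximisers of $\Ln$ and $\Lc$ over $\BT$. For $\varepsilon>0$, put
\[
G_n(\varepsilon)=\sup_{\|\Bt-\Bt^\ast\|\ge\varepsilon}\big(\Ln(\Bt)-\Ln(\Bt^\ast)\big),
\qquad
G_{\mathcal{C},n}(\varepsilon)=\sup_{\|\Bt-\Bt^\ast\|\ge\varepsilon}\big(\Lc(\Bt)-\Lc(\Bt^\ast)\big),
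\]
where $\Bt$ ranges over $\BT$.

\subsection{Asymptotic properties}
The next two statements are Propositions 5.1 and 5.2 of LBDR, without the density assumption on $(x_i)_{i\ge1}$ and with Condition~S in place of their Condition~A.1. Condition~S asks that the support of $\mu$ contain a ball. Appendix~\ref{app} checks that it is the weaker of the two, and proves in Lemma~\ref{lem:uniform} that it implies
\begin{equation}
\Delta:=\inf_{\Bt\in\BT}P_{\Bt}(Y\in\Ek)>0.
\label{eq:Delta}
\end{equation}

\begin{proposition}
\label{prop:ml}
Assume Condition~S. Then $P(Y\in\Ek)>0$. If $\widehat{\Bt}_{\mathrm{MLE}}\to\Bt^\ast$ in probability under $P$, then the same holds under $P(\,\cdot\mid Y\in\Ek)$.
\end{proposition}
\begin{proof}
We argue as in LBDR. By \eqref{eq:Delta}, $P(Y\in\Ek)\ge\Delta>0$, so $P(B\mid Y\in\Ek)\le P(B)/\Delta$ for every event $B$. Take $B=\{\|\widehat{\Bt}_{\mathrm{MLE}}-\Bt^\ast\|\ge\varepsilon\}$.
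\end{proof}

\begin{proposition}
\label{prop:cml}
Assume Condition~S, and assume that for all $\varepsilon>0$ and $M<\infty$,
\[
P\big(G_n(\varepsilon)\ge-M\big)\xrightarrow[n\to\infty]{}0.
\]
Then, for all $\varepsilon>0$ and $M<\infty$,
\[
P\big(G_{\mathcal{C},n}(\varepsilon)\ge-M\ \big|\ Y\in\Ek\big)\xrightarrow[n\to\infty]{}0.
\]
In particular, $\widehat{\Bt}_{\mathrm{MLE}}\to\Bt^\ast$ in probability under $P$, and $\widehat{\Bt}_{\mathrm{CMLE}}\to\Bt^\ast$ in probability under $P(\,\cdot\mid Y\in\Ek)$.
\end{proposition}
\begin{proof}
Let $A=\{Y\in\Ek\}$, $Q_n=P(A\mid\BY_n)$ and $t>0$. Since $Q_n$ is a function of $\BY_n$, the definition of conditional probability gives the standard bound
\begin{equation}
P\big(A\cap\{Q_n\le t\}\big)=\E\big\{Q_n\mathbf{1}_{Q_n\le t}\big\}\le t.
\label{eq:Q}
\end{equation}
Probabilities are at most one, so \eqref{eq:cml} and \eqref{eq:Delta} yield
\[
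\Lc(\Bt)\le\Ln(\Bt)-\log\Delta\quad\mbox{for all }\Bt\in\BT,
\qquad
\Lc(\Bt^\ast)\ge\Ln(\Bt^\ast)+\log Q_n.
\]
Hence $G_{\mathcal{C},n}(\varepsilon)\le G_n(\varepsilon)-\log(t\Delta)$ on $\{Q_n>t\}$. With \eqref{eq:Q} and $P(A)\ge\Delta$, we obtain
\begin{equation}
P\big(G_{\mathcal{C},n}(\varepsilon)\ge-M\ \big|\ A\big)
\le\frac{t+P\big(G_n(\varepsilon)\ge-M+\log(t\Delta)\big)}{\Delta}.
\label{eq:transfer}
\end{equation}
Let $n\to\infty$ and then $t\to0$. For the last assertion, a maximiser at distance at least $\varepsilon$ from $\Bt^\ast$ makes the corresponding supremum non-negative, so it suffices to take $M=0$.
\end{proof}

Notice that \eqref{eq:Q} also shows that $\Lc(\Bt^\ast)$ is almost surely finite on $A$. Moreover, $G_n(\varepsilon)$ is measurable because $\Ln$ is continuous in $\Bt$, and \eqref{eq:transfer} comes from an inclusion of events. It therefore holds in outer probability for any $[0,1]$-valued versions of the conditional probabilities in \eqref{eq:cml}, and no measurability of $G_{\mathcal{C},n}(\varepsilon)$ is required.

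\section{Conclusions}
\label{sec:conclusions}
We have derived the consistency theorem of LBDR from the lower bound \eqref{eq:Delta} and the elementary inequality \eqref{eq:Q}. The resulting estimate \eqref{eq:transfer} holds for every $n$, with a constant $\Delta$ that does not depend on the design. It thus applies to designs that are neither dense nor nested. Its proof is also unchanged if $\{\|\Bt-\Bt^\ast\|\ge\varepsilon\}$ is replaced by any other subset of $\BT$. This is useful when only a function $\rho(\Bt)$ can be estimated consistently, since one may take $\{|\rho(\Bt)-\rho(\Bt^\ast)|\ge\varepsilon\}$.

The argument gives no explicit value for $\Delta$. Nor does it give the limit distribution of the CML estimator, which calls for the finer analysis of \citet{Bachoc2019}.

\appendix
\section{Probability of the constraints: uniform lower bound}
\label{app}
We keep the notation of Section~\ref{sec:model} and set $Z=D^\kappa Y$. Recall that $Z$ is a zero-mean vector-valued GP with
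\begin{equation}
\E\{Z_\alpha(x)Z_\beta(x')\}=\int_{\R^d}w^{\alpha+\beta}e^{\mathrm{i}w^\top(x-x')}\,\mu(dw),
\qquad |\alpha|=|\beta|=\kappa,
\label{eq:cov}
\end{equation}
the integral being absolutely convergent. Indeed, difference quotients are jointly Gaussian and converge almost surely, hence in $L^2(P)$. So the linear isometry into $L^2(\mu)$ that sends $Y(x)$ to $e^{\mathrm{i}w^\top x}$ sends $\partial^\alpha Y(x)$ to $(\mathrm{i}w)^\alpha e^{\mathrm{i}w^\top x}$.

\begin{conditionS}
The support of $\mu$ contains a non-empty open ball.
\end{conditionS}

Condition A.1 of LBDR requires, besides an entropy bound, that the spectral density of $\partial_1^\kappa Y$ exceed $\|w\|^{-p}$ for some $p<\infty$ and all large $\|w\|$. By \eqref{eq:cov}, the spectral measure of this process is $w_1^{2\kappa}\mu(dw)$. The support of $\mu$ then contains the exterior of a ball, and Condition~S holds. The converse fails, for instance for the squared exponential covariance function.\footnote{For $d\ge2$ and $\kappa\ge1$, some weakening is in fact necessary. Read literally, the lower bound on the spectral density would give $\mu(\R^d)\ge\int_{\|w\|>R}w_1^{-2\kappa}\|w\|^{-p}\,dw=\infty$ for large $R$.}

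\begin{lemma}
\label{lem:constants}
Assume Condition~S. Let $K\subset\R^d$ be compact and non-empty, let $v\in\R^m$ and let $\delta>0$. Then
\[
P\Big(\sup_{x\in K}\|Z(x)-v\|<\delta\Big)>0.
\]
\end{lemma}
\begin{proof}
View $Z$ as a random element of $F=C(K,\R^m)$ with the supremum norm, and let
\[
S=\{f\in F:\ P(\|Z-f\|_\infty<r)>0\ \mbox{ for all } r>0\}.
\]
The complement of $S$ is the union of the open balls of probability zero. So $S$ is closed and, as $F$ is separable, $P(Z\in S)=1$. We must show that the constant function $v$ lies in $S$.

First, $S$ is a linear space. Let $Z'$ be an independent copy of $Z$, and let $a^2+b^2=1$. Then $aZ+bZ'$ has the law of $Z$, so for $f,g\in S$ and $r>0$,
\[
P(\|Z-af-bg\|_\infty<2r)\ge P(\|Z-f\|_\infty<r)\,P(\|Z'-g\|_\infty<r)>0.
\]
Thus $af+bg\in S$. Taking $g=f$ gives $sf\in S$ for $|s|\le\sqrt2$, hence for all real $s$ by iteration. Taking $a=b=1/\sqrt2$ then gives $f+g\in S$.

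By the Hahn--Banach theorem, it now suffices to show that every continuous linear form $\lambda$ on $F$ that vanishes on $S$ vanishes at $v$. By the Riesz representation theorem, $\lambda(f)=\sum_{|\alpha|=\kappa}\int_Kf_\alpha\,d\nu_\alpha$ for finite signed measures $\nu_\alpha$ on $K$. Since $Z\in S$ almost surely, \eqref{eq:cov} and Fubini's theorem give
\[
0=\E\{\lambda(Z)^2\}=\int_{\R^d}|h(w)|^2\,\mu(dw),
\qquad\mbox{where}\quad
h(w)=\sum_{|\alpha|=\kappa}w^\alpha\int_Ke^{\mathrm{i}w^\top x}\,\nu_\alpha(dx).
\]
The function $h$ is analytic on $\R^d$ because $K$ is bounded. It vanishes on the support of $\mu$, hence on a ball, hence everywhere. Therefore
\[
0=\lim_{s\to0}s^{-\kappa}h(sw)=\sum_{|\alpha|=\kappa}w^\alpha\nu_\alpha(K)\qquad\mbox{for all }w\in\R^d.
\]
All the coefficients $\nu_\alpha(K)$ of this polynomial are zero, and so $\lambda(v)=\sum_\alpha v_\alpha\nu_\alpha(K)=0$.
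\end{proof}

\begin{lemma}
\label{lem:uniform}
Assume Condition~S. Then $\inf_{\Bt\in\BT}P_{\Bt}(Y\in\Ek)>0$.
\end{lemma}
\begin{proof}
Let $K$ be the closure of the bounded set $\{(\theta_1x_1,\dots,\theta_dx_d):\Bt\in\BT,\ x\in\X\}$. By the chain rule,
\[
D^\kappa Y_{\Bt}(x)=\BL_{\Bt}\,Z(\theta_1x_1,\dots,\theta_dx_d),
\qquad\mbox{where}\quad
\BL_{\Bt}=\operatorname{diag}\big(\sigma\theta_1^{\alpha_1}\cdots\theta_d^{\alpha_d}\big)_{|\alpha|=\kappa}.
\]
Fix $\Bt\in\BT$. As $\BL_{\Bt}$ is invertible, we can choose $v$ such that $\BL_{\Bt}v$ is interior to $\Ck$. By continuity, there is $\delta>0$ such that $\BL_{\Bt'}z\in\Ck$ whenever $\Bt'\in\BT$, $\|\Bt'-\Bt\|<\delta$ and $\|z-v\|<\delta$. For all these $\Bt'$, Lemma~\ref{lem:constants} gives the common bound
\[
P_{\Bt'}(Y\in\Ek)=P(Y_{\Bt'}\in\Ek)\ge P\Big(\sup_{x\in K}\|Z(x)-v\|<\delta\Big)>0.
\]
Finitely many such neighbourhoods cover the compact set $\BT$.
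\end{proof}

\end{document}
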